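\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\adapt}{adapt}
\DeclareMathOperator{\loss}{loss}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Optimal Additive Guarantee for Min-max-min Robust Optimization When $k$ Is Close to the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In min-max-min robust optimization, $k$ solutions of a binary problem of dimension $n$ are prepared, and the cheapest is used once the costs are known. For convex uncertainty the problem is tractable if $k\ge n$. For $k=n-l$, Kurtz proved an additive approximation guarantee that is proportional to $l$. We determine the best possible guarantee for every fixed $l\ge1$ and find that it does not depend on $l$. If each cost varies in an interval of length $\Delta$, then $n-l$ solutions lose at most $(\frac14+o(1))\Delta$ against $n$ solutions. For polyhedral uncertainty such solutions can be calculated in oracle-polynomial time. Both statements remain true up to $l=\kappa\log n/(\log\log n)^2$, for a constant $\kappa>0$. In contrast, the guarantee $(\frac14-\eps)\Delta$ is NP-hard to achieve, even for $k=n-1$ and an explicitly listed feasible set. We also show that the constant loss ends at polylogarithmic $l$: for infinitely many $n$ and all $2\le k\le n-2$, the worst-case loss has order $\Delta\sqrt{n(n-k)/k}$, up to a factor $O(\log^2 n)$. The bounds on the loss carry over to $k$-adaptability under objective uncertainty.

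\vspace{0.1cm}
\noindent\textit{Robust Optimization, Min-max-min, K-adaptability, Hardness of Approximation, Approximate Carath\'eodory Theorem}
\end{abstract}

\section{Introduction}
A planner who faces uncertain costs can often prepare several plans and choose among them once the costs are known. The \textit{min-max-min robust problem} of Buchheim and Kurtz \cite{BK} models this situation. For a feasible set $X\subseteq\{0,1\}^n$ and a convex uncertainty set $U\subseteq\R^n_+$ it reads
\begin{equation}\label{eq:mmm}\tag{M$^3(k)$}
\opt(k):=\min_{x^1,\ldots,x^k\in X}\ \max_{c\in U}\ \min_{i=1,\ldots,k}c^\top x^i .
\end{equation}
It is the special case of \textit{$k$-adaptability} \cite{BC,HKW} without first-stage decisions. The problem is NP-hard for fixed $k$, while for $k\ge n$ it reduces to linear optimization over $X$ and $U$ \cite{BK,K1}. Much of the later algorithmic work concerns small $k$; see \cite{CGKP} and the recent paper \cite{TG}.

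The range in between was first studied by Kurtz \cite{K1}. He analyzed an algorithm from \cite{BK} which solves the problem with $n$ solutions and keeps the $k$ of largest weight. Suppose that all costs lie in $[m_\infty,M_\infty]$ and that every solution has between $\underline p$ and $\bar p$ ones. Then this algorithm has additive error at most
\begin{equation}\label{eq:kurtz}
M(n)\,\frac{n-k}{k+1},\qquad M(n):=M_\infty\bar p-m_\infty\underline p .
\end{equation}
He deduced that for $k=n-l$ with fixed $l$, bounded costs and $\bar p=O(n^{1-\delta})$, every fixed additive accuracy can be reached in oracle-polynomial time. A later bound for non-linear objectives \cite{K2} is proportional to $\ln\frac{n+1}{k}$. For dense solutions and $k$ close to $n$, both bounds have order $l$. They leave open whether the error has to grow with $l$, and whether the assumption on $\bar p$ can be removed.

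These questions are related to approximate Carath\'eodory theorems; see \cite{Pis,MPVW,RR}. For a number of points close to the dimension, the Euclidean estimate of B\'ar\'any and F\"uredi \cite{BF} leads to an error of order $\sqrt l$, and related sampling bounds are given in \cite{KCA}. In the Euclidean norm the regular simplex shows that this growth is necessary. The norm relevant for \eqref{eq:kurtz} is the $\ell_1$-norm, and we show that it behaves differently. On the complexity side, the closest earlier result is that testing a linear program for degeneracy is NP-complete \cite{CKM}, also in the strong sense \cite{FLM}. That result concerns exact solutions and does not identify an approximation threshold.

\paragraph*{Contributions}
Let $\Delta$ be the largest range of a single cost coefficient over $U$.
\begin{itemize}
\item For $1\le l\le\kappa\log n/(\log\log n)^2$ we prove $\opt(n-l)\le\opt(n)+(\frac14+o(1))\Delta$, with an oracle-polynomial algorithm for polyhedral $U$ (Corollary~\ref{cor:quarter}). This follows from a Carath\'eodory-type theorem: for such $l$, every point of a $0/1$-polytope in $\R^n$ is within $\ell_1$-distance $\frac12+o(1)$ of the convex hull of $n-l$ vertices (Theorem~\ref{thm:cara}).
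\item We prove that the guarantee $(\frac14-\eps)\Delta$ is NP-hard to achieve for $1\le l\le n^{1/4}$ (Theorem~\ref{thm:hard}). Hence $\frac14$ is the exact threshold for every fixed $l$, unless $\mathrm P=\mathrm{NP}$.
\item For fixed $l$, costs in $[1,2]$ and $\bar p\ge n^\delta$, we show that the order $\bar p/n$ of \eqref{eq:kurtz} is optimal unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:sparse}). In particular, the tractability result of \cite{K1} does not extend to any linear bound $\bar p$.
\item For $n=2\cdot4^a$ and $2\le k\le n-2$, we show that the worst case of $\opt(k)-\opt(n)$ has order $\Delta\sqrt{n(n-k)/k}$, up to a factor $O(\log^2n)$ (Proposition~\ref{prop:sqrt} and Theorem~\ref{thm:sqrt}).
\end{itemize}
The feasible sets in the lower bounds are constructed for this purpose. We make no hardness claim for particular problems such as spanning trees.

Section~\ref{sec:prelim} collects the facts that we use. The guarantees are derived in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:adapt} treats $k$-adaptability, and Section~\ref{sec:concl} concludes.

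\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\1$ for the all-ones vector and $e_j$ for the unit vectors. For $J\subseteq[n]$, the space $\R^J$ consists of the vectors in $\R^n$ that vanish outside $J$. A vector $z$ is \textit{balanced} if $\1^\top z=0$. The function $\log$ has base $2$.

\subsection{Min-max-min Robust Optimization}
Throughout, $X\neq\emptyset$ and $U\subseteq\R_+^n$ is non-empty, compact and convex. Put $f(x):=\max_{c\in U}c^\top x$. By the minimax theorem, the objective value of $x^1,\ldots,x^k$ in \eqref{eq:mmm} is the minimum of $f$ over $\conv\{x^1,\ldots,x^k\}$.

Some minimizer $x^*$ of $f$ over $\conv X$ is a convex combination of at most $n$ affinely independent solutions. Indeed, a minimizer inside a simplex of $n+1$ solutions can be moved towards the origin until it meets a facet, and this does not increase $f$. Hence $\opt(n)=f(x^*)$.

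In statements on running time, $U$ is a rational polytope given by inequalities and $X$ is given by a linear optimization oracle. Then $x^*$ and its convex combination can be calculated in oracle-polynomial time \cite{BK,GLS}. An algorithm has \textit{additive guarantee} $\alpha$ if it always returns $k$ solutions of objective value at most $\opt(k)+\alpha$.

Let $\Delta:=\max\{\|c-c'\|_\infty:c,c'\in U\}$, and let $\bar c$ be the center of the smallest box containing $U$. Since $\|c-\bar c\|_\infty\le\Delta/2$ on $U$, we have
\begin{equation}\label{eq:lip}
f(x+y)\le f(x)+\tfrac{\Delta}{2}\|y\|_1\qquad\text{whenever }\bar c^\top y=0 .
\end{equation}

\subsection{Two-stage robust optimization and $k$-adaptability}
Given a finite set $X_1$ of first-stage decisions, first-stage costs $d$ and non-empty sets $Y(x)\subseteq\{0,1\}^n$, we define
\begin{align*}
\opt(2RO)&:=\min_{x\in X_1}\ \max_{\xi\in U}\ \min_{y\in Y(x)}\ d^\top x+\xi^\top y,\\
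\adapt(k)&:=\min_{x\in X_1,\ y^1,\ldots,y^k\in Y(x)}\ \max_{\xi\in U}\ \min_{i\in[k]}\ d^\top x+\xi^\top y^i .
\end{align*}
For fixed $x$, these are the problems (M$^3(n)$) and \eqref{eq:mmm} over $Y(x)$, up to the constant $d^\top x$.

\section{Approximation algorithm for $k$ close to $n$}\label{sec:upper}
This section and the next address the following questions.
\begin{itemize}
\item[RQ1.] What is the best additive guarantee for $k=n-l$ if $l$ is fixed?
\item[RQ2.] Is sparsity of the solutions needed to reach every fixed accuracy?
\item[RQ3.] How does the loss $\opt(k)-\opt(n)$ grow as $k$ moves away from $n$?
\end{itemize}

\subsection{A guarantee that does not depend on $l$}
By \eqref{eq:lip}, it suffices to move $x^*$ a short $\ell_1$-distance, orthogonally to $\bar c$, so that enough weights vanish.

\begin{theorem}\label{thm:cara}
There are constants $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le l\le\kappa\log n/(\log\log n)^2$. Let $\bar c\in\R^n$, and let $x^*=\sum_{i=1}^N\lambda_ix^i$ be a convex combination of affinely independent points of $\{0,1\}^n$. Then there is a vector $y$ with
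\[
\bar c^\top y=0\qquad\text{and}\qquad\|y\|_1\le\frac12+\frac{4}{\log n}
\]
such that $x^*+y$ is a convex combination of at most $n-l$ of the points $x^i$. For rational data, $y$ can be calculated in polynomial time.
\end{theorem}

We may assume that all $\lambda_i$ are positive and that $n-l<N\le n+1$. Consider the subspace
\[
W:=\Big\{y=\sum_{i=1}^N w_ix^i:\ \sum_{i=1}^N w_i=0,\ \ \bar c^\top y=0\Big\},\qquad\dim W\ge N-2\ge n-l-1 .
\]
By affine independence the coefficients $w_i$ are determined by $y$. Hence $b_i(y):=w_i/\lambda_i$ is a linear function on $W$, and
\[
x^*\pm y=\sum_{i=1}^N\lambda_i\big(1\pm b_i(y)\big)x^i .
\]
Both sums are convex combinations if $y$ lies in the polytope
\[
K:=\{y\in W:\ |b_i(y)|\le1\text{ for all }i\in[N]\}.
\]
Let $T(y):=\{i:|b_i(y)|=1\}$ be the set of tight indices, and put
\[
s:=2l+1,\qquad L:=2s,\qquad t:=l+2s,\qquad\eps:=1/\lceil\log n\rceil,\qquad q:=1/\eps+1 .
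\]
If $y\in K$ and $|T(y)|\ge s$, then one of the points $x^*\pm y$ has at least $l+1$ vanishing weights, and so uses at most $n-l$ points. Our goal is therefore a short vector $y\in K$ with $|T(y)|\ge s$.

Removing the weights one at a time would incur a cost for each of them. Instead, Algorithm~\ref{alg} looks for a section of $K$ of dimension at least $s$ that lies entirely in a small $\ell_1$-ball. Every vertex of such a section has $s$ tight indices. The next three lemmas construct the section.

\begin{algorithm}[ht]
\caption{Reduction to $n-l$ solutions}\label{alg}
\textbf{Input:} $l$, $\bar c$, a convex combination $x^*=\sum_i\lambda_ix^i$
\begin{algorithmic}[1]
\State apply Lemma~\ref{lem:bounded}; if it yields a vector $y$, go to Step 5; otherwise obtain the subspace $E$
\State calculate vectors $B_1,\ldots,B_N$ satisfying \eqref{eq:B}, and the set $C$ of Lemma~\ref{lem:shatter}
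\State for each $J\subseteq C$ with $|J|=t$, calculate a vertex of $K\cap E\cap\R^J$
\State among these vertices, let $y$ be one of smallest $\ell_1$-norm
\State \textbf{Return:} the solutions used by $x^*+y$ or by $x^*-y$, whichever are fewer
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bounded}
In polynomial time we can find one of the following:
\begin{itemize}
\item[a)] a vector $y\in K$ with $|T(y)|\ge s$ and $\|y\|_1\le\frac12$;
\item[b)] a set $T\subseteq[N]$ with $|T|<s$ such that $|b_i(u)|\le L\|u\|_1$ for all $i\in[N]$ and all $u$ in the subspace $E:=\{u\in W:b_i(u)=0\text{ for }i\in T\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with $y=0$. While $|T(y)|<s$, test by linear programming whether $T=T(y)$ satisfies b), and stop if it does. Otherwise there are $i$ and $u\in E$ with $\|u\|_1=1$ and $|b_i(u)|>L$. Choose the sign of $u$ so that $b_i(u)b_i(y)\ge0$. Replace $y$ by $y+\alpha u$, where $\alpha$ is maximal with $y+\alpha u\in K$. The constraint for $i$ gives $\alpha\le1/L$. All indices in $T$ remain tight and at least one more becomes tight. After at most $s$ steps we have a), since $s/L=\frac12$.
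\end{proof}

Case a) proves the theorem, so we assume b) from now on. Then $\dim E\ge n-l-s$. By the Hahn--Banach theorem there are vectors $B_i=(B_{i1},\ldots,B_{in})$ with
\begin{equation}\label{eq:B}
B_i\in[-L,L]^n\qquad\text{and}\qquad B_i^\top u=b_i(u)\ \text{ for all }u\in E .
\end{equation}
They can be found by linear programming. A coordinate $j$ \textit{separates} two indices $i,i'$ if $|B_{ij}-B_{i'j}|\ge4-24\eps$. We call the pair \textit{good} if at least $\eps n/(2L)$ coordinates separate it.

\begin{lemma}\label{lem:good}
For large $n$ there is a set $I\subseteq[N]$ with $|I|\ge\sqrt n$ in which any $q$ indices contain a good pair.
\end{lemma}
\begin{proof}
Let $i_+$ and $i_-$ maximize and minimize $\bar c^\top x^i$ over $i\notin T$, and put $D:=\bar c^\top(x^{i_+}-x^{i_-})$. Since the weights sum to one, fewer than $(1-\eps)n$ indices satisfy $1/\lambda_i<(1-\eps)n$. Hence at least $\eps n-l-s-2$ indices outside $T\cup\{i_+,i_-\}$ satisfy $1/\lambda_i\ge(1-\eps)n$. For at least an $\eps$-fraction of them, the values $\bar c^\top x^i$ lie in a common interval of length $\eps D$. These indices form $I$, and $|I|\ge\sqrt n$ for large $n$.

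Take $q$ indices of $I$. In each coordinate at most $q^2/4$ pairs of the corresponding points differ. As in the Plotkin bound, some pair $i,i'$ therefore satisfies
\[
\|x^i-x^{i'}\|_1\le\frac{nq^2/4}{q(q-1)/2}=\frac{(1+\eps)n}{2}.
\]
Choose $\theta$ with $|\theta|\le\eps$ such that
\[
u:=x^i-x^{i'}-\theta(x^{i_+}-x^{i_-})
\]
is orthogonal to $\bar c$. Then $u\in E$, $\|u\|_\infty\le2$ and $\|u\|_1\le(\frac12+2\eps)n$. If $\nu$ coordinates separate $i$ and $i'$, we obtain
\begin{align*}
2(1-\eps)n\le\frac1{\lambda_i}+\frac1{\lambda_{i'}}=(B_i-B_{i'})^\top u
&\le4L\nu+(4-24\eps)\big(\tfrac12+2\eps\big)n\\
&\le4L\nu+(2-4\eps)n .
\end{align*}
Thus $\nu\ge\eps n/(2L)$.
\end{proof}

The next proof adapts the counting argument for shattered sets of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}. The final step, from shattering to an $\ell_1$-estimate, goes back to Rosenthal \cite{Ros}.

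\begin{lemma}\label{lem:shatter}
If $\kappa$ is small and $n$ is large, we can calculate in polynomial time a set $C\subseteq[n]$ with $|C|^t\le\sqrt n$ such that some $J\subseteq C$ with $|J|=t$ satisfies
\[
\|y\|_1\le\frac{2}{4-25\eps}\qquad\text{for all }y\in K\cap E\cap\R^J .
\]
\end{lemma}
\begin{proof}
For any collection of good pairs, some coordinate separates at least an $\eps/(2L)$-fraction of them. There are at most $n^2$ good pairs in $[N]$. A greedy choice therefore gives a set $C$ of at most $(4L/\eps)\ln n+1$ coordinates such that each good pair is separated by one of them.

Put $\gamma:=4-25\eps$. A \textit{test} is a pair $(j,a)$ with $j\in C$ and $a\in\eps\mathbb Z\cap[-L,L]$. An index $i$ is \textit{low} for this test if $B_{ij}\le a$, and \textit{high} if $B_{ij}\ge a+\gamma$. For every good pair there is a test for which one index is low and the other is high: take a separating coordinate in $C$ and round the smaller entry up to a multiple of $\eps$. Since $L\le\log n$, the number of tests is at most $Q:=\lceil\log n\rceil^6$ for large $n$.

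A set $S$ of indices \textit{shatters} a set of tests if every assignment of ``low'' and ``high'' to these tests is realized by some $i\in S$. We claim that for every integer $h\ge0$,
\begin{equation}\label{eq:claim}
\text{every }S\subseteq I\text{ with }|S|\ge q(4Q)^h\text{ shatters at least }2^h\text{ sets of tests.}
\end{equation}
For $h=0$ the empty set is shattered. Let $h\ge1$. By Lemma~\ref{lem:good}, $S$ contains at least $(|S|-q)/2\ge|S|/4$ disjoint good pairs. At least $|S|/(4Q)$ of them have a low and a high member for the same test $\pi$. Let $S_0$ consist of these low members and $S_1$ of these high members.

By induction, the families $\mathcal F_0$ and $\mathcal F_1$ of sets shattered by $S_0$ and $S_1$ have at least $2^{h-1}$ members each. None of these members contains $\pi$. The set $S$ shatters every member of $\mathcal F_0\cup\mathcal F_1$, and also $A\cup\{\pi\}$ for every $A\in\mathcal F_0\cap\mathcal F_1$. These are $|\mathcal F_0|+|\mathcal F_1|\ge2^h$ sets, which proves \eqref{eq:claim}.

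Now take $h=\lceil t\log Q\rceil$. Then $\log(q(4Q)^h)=O(l(\log\log n)^2)$ with an absolute implied constant. For small $\kappa$ we get
\[
|C|^t\le Q^t\le q(4Q)^h\le\sqrt n\le|I| .
\]
By \eqref{eq:claim}, $I$ shatters at least $Q^t$ sets. Fewer than $Q^t$ sets of tests have size below $t$, so $I$ shatters a set of $t$ tests. These tests have distinct coordinates, because for $a<a'$ no index is low for $(j,a)$ and high for $(j,a')$. Let $J$ be the set of these coordinates.

Given $y\in K\cap E\cap\R^J$, choose an index $i$ which is high where $y_j>0$ and low on the rest of $J$. Choose $i'$ with the opposite pattern. Then
\[
\gamma\|y\|_1\le(B_i-B_{i'})^\top y=b_i(y)-b_{i'}(y)\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cara}]
For $|J|=t$, the subspace $E\cap\R^J$ has dimension at least $t-l-s=s$. Inside it, the polytope $K\cap E\cap\R^J$ is defined by the inequalities $|b_i(y)|\le1$. Each of its vertices therefore has at least $s$ tight indices. By Lemma~\ref{lem:shatter}, the vertex chosen in Step~4 has $\ell_1$-norm at most $2/(4-25\eps)$, which is at most $\frac12+4\eps$ for large $n$. Step~3 considers at most $\sqrt n$ sets $J$, so the running time is polynomial.
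\end{proof}

Applying the theorem to a minimizer of $f$ and using \eqref{eq:lip} gives the guarantee.

\begin{corollary}\label{cor:quarter}
For $n\ge n_0$ and $1\le l\le\kappa\log n/(\log\log n)^2$ we have
\[
\opt(n-l)\le\opt(n)+\Big(\frac14+\frac{2}{\log n}\Big)\Delta .
\]
If $U$ is a rational polytope, $n-l$ solutions within this bound can be calculated in oracle-polynomial time.
\end{corollary}

Kurtz \cite{K1} also proposes a variant of his algorithm, which selects the best $k$ of the $n$ calculated solutions by a mixed-integer program. Algorithm~\ref{alg} only discards solutions, so this variant satisfies the same bound. Example~\ref{ex:largest} shows that keeping the largest weights does not.

\subsection{A guarantee for all $k\ge2$}
For larger $l$ we use a Euclidean argument. The idea of removing one point at a time while the squared errors add up is known \cite{BF}. We include the short proof because we also need to preserve $\bar c^\top x$.

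\begin{proposition}\label{prop:sqrt}
Let $2\le k<n$, let every solution have at most $\bar p$ ones, and put $\rho:=\bar p(n-k)/k$. Then
\[
\opt(k)\le\opt(n)+3\Delta\min\{\rho,\sqrt\rho\}.
\]
If $U$ is a rational polytope, $k$ solutions within this bound can be calculated in oracle-polynomial time.
\end{proposition}
\begin{proof}
Start from a minimizer $x^*$ that uses at most $n$ solutions. Suppose that the current point $x^*+y$ uses $j>k$ solutions. The three smallest weights sum to at most $3/j$. Choose $w\ne0$, supported on these three indices, such that $\sum_iw_i=0$ and $u:=\sum_iw_ix^i$ is orthogonal to $\bar c$. Choose the sign of $w$ so that $u^\top y\le0$. Scale $w$ so that adding it to the weights keeps them non-negative and makes one vanish, and replace $y$ by $y+u$.

The total weight moved is at most $3/j$, so $u=\alpha(x'-x'')$ with $0\le\alpha\le3/j$ and $x',x''\in\conv X$. Hence $\|u\|_1\le6\bar p/j$ and $\|u\|_2^2\le18\bar p/j^2$. Each $j\in\{k+1,\ldots,n\}$ occurs at most once. At the end we have $\|y\|_1\le6\rho$ and
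\[
\|y\|_1^2\le n\|y\|_2^2\le18n\bar p\sum_{j=k+1}^n\frac1{j^2}\le18n\bar p\Big(\frac1k-\frac1n\Big)=18\rho .
\]
The claim follows from \eqref{eq:lip}.
\end{proof}

\section{Lower bounds for min-max-min robust optimization}\label{sec:lower}
In all instances of this section, $X$ is an explicit list and $U$ is the box $[1,2]^n$ intersected with one half-space. The following lemma lets us prescribe the minimizer of $f$.

\begin{lemma}\label{lem:U}
Let every $x\in X$ have exactly $p\ge2$ ones, let $x^*\in\conv X$, and let
\[
U=U(x^*):=\{c\in[1,2]^n:\ c^\top x^*\le3p/2\}.
\]
Then $\Delta=1$ and $\opt(n)=f(x^*)=3p/2$. For all $x\in\conv X$ and $g\in[-1,1]^n$ we have
\[
f(x)-\opt(n)\ge\frac{g^\top(x-x^*)}{2(1+|g^\top x^*|/p)},\qquad\text{and}\qquad f(x)-\opt(n)\ge\frac{\|x-x^*\|_1}{4}.
\]
\end{lemma}
\begin{proof}
Both $\1$ and $\1+e_1$ belong to $U$, so $\Delta=1$. Put $\gamma:=g^\top x^*/p\in[-1,1]$ and
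\[
c:=\frac32\1+\frac{g-\gamma\1}{2(1+|\gamma|)} .
\]
Then $c\in[1,2]^n$ and $c^\top x^*=3p/2$, so $c\in U$ and $f(x^*)=3p/2$. Since $x-x^*$ is balanced,
\[
f(x)-f(x^*)\ge c^\top(x-x^*)=\frac{g^\top(x-x^*)}{2(1+|\gamma|)} .
\]
Taking for $g$ the sign vector of $x-x^*$ gives $f(x)-f(x^*)\ge\|x-x^*\|_1/4$. In particular $x^*$ minimizes $f$.
\end{proof}

For $p=n/2$ we identify $x$ with the balanced vector $z=2x-\1$ and write $\loss(z):=f(x)-\opt(n)$. The lemma then gives $\opt(n)=3n/4$ and, for balanced $g\in\{\pm1\}^n$,
\begin{equation}\label{eq:loss}
\loss(z)\ge\frac{|g^\top(z-z^*)|}{4(1+|g^\top z^*|/n)},\qquad\loss(z)\ge\frac{\|z-z^*\|_1}{8}.
\end{equation}

\subsection{Construction of the hard instances}
The instances consist of a small transportation problem and many columns of a Hadamard matrix. The transportation problem decides whether $l$ solutions can be saved for free. If they cannot, a Hadamard column has to be dropped, and this costs about $\frac14$. Degenerate transportation problems were used for hardness in \cite{CKM}. Hadamard matrices appear in lower bounds for discrepancy \cite{CNN} and for the approximate Carath\'eodory problem \cite{MPVW}. Here the two parts must fill the dimension exactly.

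\paragraph*{The transportation problem}
We reduce from \textsc{Set Cover}: given $m$ sets whose union is the ground set, and an integer $1\le q<m$, do $q$ of the sets cover the ground set? By duplicating sets or elements, we may assume that there are exactly $m-1$ elements.

Given $l\ge1$, we build a bipartite graph with sides $V_1,V_2$ and demands $\beta_v$. It contains $l$ copies of the following nodes:
\begin{itemize}
\item a node in $V_1$ of demand $m$ for each set;
\item a node in $V_2$ of demand $1$ for each element, adjacent to the sets of this copy that contain it;
\item a \textit{discard node} in $V_2$ of demand $(m-q)m$, adjacent to all sets of this copy.
\end{itemize}
We add a \textit{hub} in $V_2$ of demand $l(qm-m+1)+1$, adjacent to all set nodes. Finally we add a node in $V_1$ of demand $1$, adjacent only to the hub. Each side has $r:=lm+1$ nodes and total demand $\bar\beta:=lm^2+1$.

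For a vector $\psi\ge0$ on the edges, let $\psi(v)$ be the sum over the edges at $v$. We call $\psi$ a \textit{flow} if $\psi(v)=\beta_v$ for all $v$. A flow is easy to find: assign each element to a set containing it, and divide the remaining demand of the sets between the hub and the discard nodes.

\begin{lemma}\label{lem:flow}
If a cover by $q$ sets exists, some flow has at most $2r-1-l$ positive entries. If none exists, every $\psi\ge0$ with $\sum_v|\psi(v)-\beta_v|<1$ has at least $2r-1$ positive entries.
\end{lemma}
\begin{proof}
Given a cover, let its sets serve the elements and the hub in every copy, and let the other sets serve the discard node. The support of this flow has at least $l+1$ components. Cancelling cycles turns it into a forest with at most $2r-1-l$ edges.

Now suppose that no cover exists. We first show that the support of every flow is a connected spanning subgraph. A component without the hub lies within one copy, and its two sides have the same total demand. Its number of element nodes is therefore divisible by $m$, and hence is zero. So the component consists of the discard node and $m-q$ sets. The other $q$ sets of this copy then serve all elements, a contradiction.

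Let $\psi$ be as in the statement. For $S\subseteq V_1$, let $\Gamma(S)$ be its neighborhood in the support of $\psi$. Then $\sum_{v\in S}\psi(v)\le\sum_{v\in\Gamma(S)}\psi(v)$. The demands are integers and the total error is below one, so $\sum_{v\in S}\beta_v\le\sum_{v\in\Gamma(S)}\beta_v$. By the supply--demand version of Hall's theorem, the support of $\psi$ carries a flow. It is thus connected and has at least $2r-1$ edges.
\end{proof}

\paragraph*{The feasible set}
Call $n$ \textit{admissible} if $n=2\cdot4^a$ for an integer $a\ge1$. The $a$-fold Kronecker power of
\[
\begin{pmatrix}1&1&1&-1\\1&-1&1&1\\1&1&-1&1\\1&-1&-1&-1\end{pmatrix}
\]
has orthogonal columns $g_0=\1,g_1,\ldots,g_{n/2-1}$ and row sums $\pm\sqrt{n/2}$. The $n$ \textit{Hadamard vectors} $(g_i,\pm g_i)\in\{\pm1\}^n$ are therefore orthogonal, and their sum has maximum norm $\sqrt{2n}$. All of them except $(g_0,g_0)$ are balanced.

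Fix a rational $\eps\in(0,\frac12]$. Let $n\ge m^{32}$ be admissible and large in terms of $\eps$, and let $l\le n^{1/4}$. Then $r\le n^{9/32}+1$ and $\bar\beta\le n^{5/16}+1$. Number the nodes on each side by $1,\ldots,r$. The feasible set consists of the following balanced vectors:
\begin{itemize}
\item the vector $z^e:=(g_i,g_j)$ for each edge $e$ between $i\in V_1$ and $j\in V_2$;
\item the two vectors $z^+:=(g_1,-g_1)$ and $z^-:=(-g_1,g_1)$;
\item the set $F$ of all Hadamard vectors other than $(g_0,g_0)$ and $(g_i,\pm g_i)$ for $i\in[r]$.
\end{itemize}
We have
\begin{equation}\label{eq:F}
|F|=n-2r-1,\qquad\Big\|\sum_{h\in F}h\Big\|_\infty\le\sqrt{2n}+2r+1\le2\sqrt n .
\end{equation}
Given numbers $w_h\in[\frac14,1-\eps]$ for $h\in F$ and any flow $\varphi$, define
\begin{equation}\label{eq:zstar}
z^*:=\sum_{h\in F}\frac{w_h}{n}\,h+\tau\Big(z^++z^-+\sum_e\varphi_ez^e\Big),\qquad\tau:=\frac{1-\sum_{h}w_h/n}{\bar\beta+2}\ge\frac{\eps}{n^{5/16}+3}.
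\end{equation}
This is a convex combination. It depends on $\varphi$ only through the demands, so all flows give the same point $z^*$. The uncertainty set is the one that Lemma~\ref{lem:U} assigns to this point.

\begin{lemma}\label{lem:rigid}
\begin{itemize}
\item[a)] If a cover exists, then $\opt(n-l)=3n/4$.
\item[b)] Suppose that no cover exists. Let $z^*+y$ be a convex combination of at most $n-l'$ solutions, where $l'\ge1$ and $\|y\|_1\le n^{1/8}$. Then $w_h+h^\top y\ge0$ for all $h\in F$, with equality for at least $l'$ vectors $h$.
\end{itemize}
\end{lemma}
\begin{proof}
For a), insert the sparse flow of Lemma~\ref{lem:flow} into \eqref{eq:zstar}. This represents $z^*$ by at most $|F|+2+(2r-1-l)=n-l$ solutions.

For b), let $\mu_h$, $\mu_\pm$ and $\psi_e$ be the weights of $h$, $z^\pm$ and $z^e$ in the given combination. Put $\theta:=2n^{-3/8}$, so that $4\theta<\tau$ for large $n$. Each $h\in F$ is orthogonal to all other solutions, and hence
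\begin{equation}\label{eq:mu}
\mu_h=(w_h+h^\top y)/n .
\end{equation}
This proves the inequalities. We now show that at least $2r+1$ of the other weights are positive.

Let $d:=\mu_+-\mu_-$. Let $\sigma_v$ be $1$ for the first node of $V_1$, $-1$ for the first node of $V_2$, and $0$ otherwise. Taking inner products of $y$ with $(g_i,0)$ and $(0,g_i)$ for $i\in[r]$ gives
\begin{equation}\label{eq:node}
|\psi(v)+\sigma_vd-\tau\beta_v|\le\frac{2\|y\|_1}{n}\le\frac{\theta}{r}\qquad\text{for every node }v,
\end{equation}
where we used $r\le\sqrt n$. Put $\Psi:=\sum_e\psi_e-\tau\bar\beta$. Summing \eqref{eq:node} over each side gives $|\Psi\pm d|\le\theta$. Thus $|\Psi|\le\theta$ and $|d|\le\theta$.

By \eqref{eq:F} and \eqref{eq:mu} we have $|\sum_h(\mu_h-w_h/n)|\le2\|y\|_1/\sqrt n\le\theta$. Both convex combinations have total weight one, so $|\mu_++\mu_--2\tau|\le2\theta$. Together with $|d|\le\theta$ this gives $\mu_\pm\ge\tau-\frac32\theta>0$. Furthermore, \eqref{eq:node} yields
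\[
\sum_v|\psi(v)-\tau\beta_v|\le2\theta+2|d|\le4\theta<\tau .
\]
By Lemma~\ref{lem:flow}, applied to $\psi/\tau$, at least $2r-1$ edges have positive weight.

The combination therefore uses at least $2r+1$ solutions outside $F$, and at most $n-l'-2r-1=|F|-l'$ solutions in $F$. The equalities now follow from \eqref{eq:mu}.
\end{proof}

\subsection{Complexity}
The next theorem and Corollary~\ref{cor:quarter} together answer RQ1.

\begin{theorem}\label{thm:hard}
Let $\eps>0$, and let $l=l(n)$ be a polynomial-time computable integer function with $1\le l\le n^{1/4}$ for large $n$. It is NP-hard to distinguish between
\[
\opt(n-l)=\frac{3n}4\qquad\text{and}\qquad\opt(n-l)\ge\opt(n-1)\ge\frac{3n}4+\frac14-\eps .
\]
This holds even if $X$ is an explicit list of vectors with $n/2$ ones, $U$ is the intersection of $[1,2]^n$ with one half-space, and $\opt(n)=3n/4$. Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $k=n-l$ has additive guarantee $(\frac14-\eps)\Delta$.
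\end{theorem}
\begin{proof}
We may assume that $\eps\le\frac12$ is rational. Use the construction with the smallest suitable $n$ and with $w_h=1-\eps$ for all $h$. It takes polynomial time. If a cover exists, Lemma~\ref{lem:rigid}a) applies.

Otherwise let $z=z^*+y$ be a convex combination of at most $n-1$ solutions. If $\|y\|_1>n^{1/8}$, then $\loss(z)>\frac14$ by \eqref{eq:loss}. If not, Lemma~\ref{lem:rigid}b) gives some $h\in F$ with $h^\top y=-(1-\eps)$. Since $h^\top z^*=1-\eps$, inequality \eqref{eq:loss} with $g=h$ gives
\[
\loss(z)\ge\frac{1-\eps}{4(1+1/n)}\ge\frac14-\eps .
\]
For the last statement, apply the first with $\eps/2$ and evaluate the returned solutions by linear programming.
\end{proof}

We may also apply the construction to one fixed instance without a cover, such as the sets $\{1\},\{2\},\{2\}$ with $q=1$. For admissible $n\to\infty$ this gives instances with $\Delta=1$ and
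\begin{equation}\label{eq:gap}
\opt(n-1)-\opt(n)\ge\tfrac14-o(1).
\end{equation}
So the constants $\frac14$ in Corollary~\ref{cor:quarter} and $\frac12$ in Theorem~\ref{thm:cara} are optimal without any complexity assumption. Next we answer RQ2.

\begin{corollary}\label{cor:sparse}
Fix $l\ge1$ and $\delta>0$, and let $\bar p$ be polynomial-time computable with $n^\delta\le\bar p(n)\le n$ for large $n$. Consider instances with $U\subseteq[1,2]^n$ whose solutions have at most $\bar p(n)$ ones. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $k=n-l$ has additive guarantee $\bar p(n)/(128n)$ on these instances.
\end{corollary}
\begin{proof}
For admissible $n$, let $n'$ be the largest admissible number with $n'\le\bar p(n)$, so that $n'>\bar p(n)/4$. Choose $n$, polynomial in $m$, so large that the construction works in dimension $n'$ with $\eps=w_h=\frac12$. Let $X'$ and $x^*$ be its feasible set and minimizer in $0/1$-coordinates, and put $p:=n'/2$. If no cover exists, Lemma~\ref{lem:rigid}b) shows that every convex combination $x$ of fewer than $n'$ solutions satisfies $\|x-x^*\|_1\ge\frac14$.

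Divide the $n$ coordinates into $s:=n/n'$ blocks. Let $X$ consist of the vectors that equal a member of $X'$ in one block and vanish elsewhere. Apply Lemma~\ref{lem:U} to the point $(x^*,\ldots,x^*)/s$. If a cover exists, this point is a convex combination of at most $s(n'-l)\le n-l$ solutions, so $\opt(n-l)=3p/2$.

Otherwise, consider any combination of fewer than $n$ solutions. In some block it equals $\alpha x$, where $\alpha\ge0$ and $x$ is a convex combination of fewer than $n'$ members of $X'$. Let $D:=\|\alpha x-x^*/s\|_1$. Comparing coordinate sums gives $|\alpha-1/s|\,p\le D$, and hence
\[
\frac1{4s}\le\frac{\|x-x^*\|_1}{s}\le D+|\alpha-1/s|\,p\le2D .
\]
By Lemma~\ref{lem:U} we get $\opt(n-l)-3p/2\ge1/(32s)>\bar p(n)/(128n)$.
\end{proof}

If $\bar p(n)$ is a constant fraction of $n$, the excluded guarantee is a positive constant. If $\bar p(n)=o(n)$, the bound \eqref{eq:kurtz} tends to zero for fixed $l$ and bounded costs.

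\begin{example}[Keeping the largest weights]\label{ex:largest}
Fix $l\ge2$ and let $n$ be large and admissible. Take a balanced Hadamard vector $g$ and $n-l$ other balanced Hadamard vectors. The balanced sign vectors that differ from $g$ in at most two positions affinely span the space of balanced vectors. So $l$ of them extend the $n-l$ vectors to an affine basis of this space, and we take this basis as the feasible set.

Define $z^*$ by giving weight $1/(n+1)$ to each of these $l$ vectors and equal, larger weights to the others. Use the uncertainty set of Lemma~\ref{lem:U}. Then the minimizer and its weights are unique, so the algorithm of \cite{BK,K1} keeps the $n-l$ Hadamard vectors. They are orthogonal to $g$, while $g^\top z^*=l-o(1)$. By \eqref{eq:loss} their objective value is at least $\opt(n)+l/4-o(1)$. By Corollary~\ref{cor:quarter} it exceeds $\opt(n-l)$ by at least $(l-1)/4-o(1)$. The linear growth in \eqref{eq:kurtz} is thus unavoidable for this selection rule.
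\end{example}

\subsection{Larger values of $l$}
With equal numbers $w_h$, a single short vector $y$ can make many weights in \eqref{eq:mu} vanish. To answer RQ3, we prevent this by choosing the $w_h$ at random.

\begin{lemma}\label{lem:random}
There is a constant $\kappa_1\in(0,1]$ with the following property. Let $n$ be admissible, let $l\ge1$ be an integer, and let $F\subseteq\{\pm1\}^n$ with $|F|\le n$. In polynomial time we can sample numbers $w_h\in[\frac14,\frac12]$ for which the following holds with probability at least $\frac78$: if $w_h+h^\top y\ge0$ for all $h\in F$, with at least $l$ equalities, then $\|y\|_1>\kappa_1\sqrt l/\log^2n$.
\end{lemma}
The proof is given in the Appendix.

\begin{theorem}\label{thm:sqrt}
There is a constant $\kappa_2>0$ such that the following holds.
\begin{itemize}
\item[a)] For every admissible $n$ and every $2\le k\le n-2$, there is an instance with $\Delta=1$ and
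\[
\opt(k)-\opt(n)\ge\frac{\kappa_2}{\log^2n}\sqrt{\frac{n(n-k)}{k}} .
\]
\item[b)] For $l(n)$ as in Theorem~\ref{thm:hard}, no polynomial-time algorithm for $k=n-l$ has additive guarantee $\kappa_2\Delta\sqrt l/\log^2n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}
\end{theorem}
\begin{proof}
a) Let $n'$ be the smallest admissible number with $n'\ge\min\{n,2k\}$. Then $k+2\le n'\le n$ and $n'<8k$. Take as feasible set the set $F$ of all $n'-1$ balanced Hadamard vectors of length $n'$. Choose numbers $w_h$ that satisfy the conclusion of Lemma~\ref{lem:random} for $l':=n'-1-k\ge(n'-k)/2$. Put $\omega:=\sum_hw_h\le n'$ and $z^*:=\sum_h(w_h/\omega)h$.

In a convex combination $z^*+y$ of $k$ solutions, the weight of $h$ is $w_h/\omega+h^\top y/n'$, and at least $l'$ weights vanish. Applying the lemma to $\omega y/n'$ gives $\|y\|_1>\kappa_1\sqrt{l'}/\log^2n$. Now repeat every coordinate $n/n'$ times and use Lemma~\ref{lem:U}. By \eqref{eq:loss},
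\[
\opt(k)-\opt(n)\ge\frac{\kappa_1}{8\sqrt2\,\log^2n}\cdot\frac n{n'}\sqrt{n'-k} .
\]
If $n'=n$, then $k>n/8$. Otherwise $n'-k\ge k$ and $n/n'>n/(8k)$. In both cases $\frac n{n'}\sqrt{n'-k}\ge\frac18\sqrt{n(n-k)/k}$. So $\kappa_2:=\kappa_1/100$ suffices.

b) Use the construction of Lemma~\ref{lem:rigid} with $\eps=\frac12$ and the random numbers $w_h$ of Lemma~\ref{lem:random}. If a cover exists, then $\opt(n-l)=3n/4$. Otherwise put $R:=\kappa_1\sqrt l/\log^2n\le n^{1/8}$. By the two lemmas, with probability at least $\frac78$ every convex combination $z^*+y$ of $n-l$ solutions has $\|y\|_1>R$. In that case \eqref{eq:loss} gives $\opt(n-l)\ge3n/4+R/8$. An algorithm with the stated guarantee would therefore decide \textsc{Set Cover} with error probability at most $\frac18$.
\end{proof}

Part a) matches Proposition~\ref{prop:sqrt} with $\bar p=n$ up to a factor $O(\log^2n)$.

\section{Consequences for $k$-adaptability problems}\label{sec:adapt}
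The results above bound the loss from using $k$ second-stage policies in place of full adaptability.

\begin{corollary}
Let every second-stage solution have at most $\bar p$ ones.
\begin{itemize}
\item[a)] For $n\ge n_0$ and $1\le l\le\kappa\log n/(\log\log n)^2$,
\[
\adapt(n-l)\le\opt(2RO)+\Big(\frac14+\frac2{\log n}\Big)\Delta .
\]
\item[b)] For $\alpha>0$, we have $\adapt(k)\le\opt(2RO)+\alpha$ whenever $k\ge2$ and
\[
k\ge\frac{9\Delta^2\bar p}{9\Delta^2\bar p+\alpha^2}\,n .
\]
\item[c)] For $\bar p\ge n/2$, the lower bounds \eqref{eq:gap} and Theorem~\ref{thm:sqrt}a) also hold for the worst case of $\adapt(k)-\opt(2RO)$.
\end{itemize}
\end{corollary}
\begin{proof}
For a) and b), fix an optimal first-stage decision $x$ of the two-stage problem. Apply Corollary~\ref{cor:quarter} and Proposition~\ref{prop:sqrt} to $Y(x)$; for $k\ge n$ there is no loss. For c), take a single first-stage decision and $d=0$.
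\end{proof}

The corresponding condition in \cite{K1} is $k\ge nM(n)/(M(n)+\alpha)$. For costs in $[1,2]$, $\bar p=n$ and $1\le\alpha\le\sqrt n$, it allows a deficit $n-k$ of order $\alpha$. Part b) allows a deficit of order $\alpha^2$. By part c), for admissible $n$ no general bound can allow more than $O(\alpha^2\log^4n)$.

\section{Conclusion}\label{sec:concl}
For $k=n-l$ with fixed $l\ge1$ and polyhedral uncertainty, the best additive guarantee achievable in oracle-polynomial time is asymptotically $\Delta/4$, unless $\mathrm P=\mathrm{NP}$. The same constant is the worst-case loss against $n$ solutions. In the worst case the first missing solution thus causes essentially the whole loss, and almost logarithmically many more can be omitted at no further cost. This requires a careful selection, since keeping the largest weights has an error linear in $l$.

Two questions remain open. The worst-case loss is $(\frac14+o(1))\Delta$ up to $l=\kappa\log n/(\log\log n)^2$, and it is an unbounded multiple of $\Delta$ once $l/\log^4n\to\infty$. We do not know where in between the change occurs. For sparse solutions, we have shown that Proposition~\ref{prop:sqrt} has the optimal order only for fixed $l$ and $\bar p\ge n^\delta$.

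\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:random}}
We combine Maurey's sampling argument \cite{Pis} with the fact that shifted geometric variables rarely tie for the maximum, an idea familiar from graph decompositions \cite{LS}.

\begin{proof}
Put $R:=\kappa_1\sqrt l/\log^2n$ and $\eta:=1/(8\log n)$. Let $G_h$, $h\in F$, be independent with $\Pr[G_h=j]=2^{-j-1}$ for $j=0,1,2,\ldots$, and set
\[
w_h:=\tfrac12-\eta\min\{G_h,2\log n\}\in[\tfrac14,\tfrac12].
\]
Each $w_h$ can be sampled with $2\log n$ coin flips. With probability at least $1-\frac1{2n}\ge\frac{15}{16}$ no truncation occurs, that is, $w_h=\frac12-\eta G_h$ for all $h$.

Call $y$ \textit{bad} if $\|y\|_1\le R$ and $w_h+h^\top y\ge0$ for all $h$, with at least $l$ equalities. If $R<\frac14$ there is no bad vector, because $|h^\top y|\le\|y\|_1$. So assume $R\ge\frac14$.

Let $M:=\lceil8R^2\ln(4n)/\eta^2\rceil$, and let $\mathcal N$ be the set of averages of $M$ vectors from $\{0,\pm Re_1,\ldots,\pm Re_n\}$. Then $|\mathcal N|\le(2n+1)^M$. Every $y$ with $\|y\|_1\le R$ is the mean of a distribution on these $2n+1$ vectors. For the average $y'$ of $M$ independent samples and each $h\in F$, Hoeffding's inequality gives
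\[
\Pr\big[|h^\top(y-y')|\ge\eta/2\big]\le2\exp\Big(-\frac{M\eta^2}{8R^2}\Big)\le\frac1{2n}.
\]
Hence some $y'\in\mathcal N$ \textit{approximates} $y$, meaning that $|h^\top(y-y')|<\eta/2$ for all $h\in F$.

Fix $y'\in\mathcal N$, and let $a_h$ be an integer nearest to $(\frac12+h^\top y')/\eta$. Suppose that no truncation occurs and that $y'$ approximates a bad vector $y$. Then $G_h\le(\frac12+h^\top y)/\eta$ for all $h$, with at least $l$ equalities, and the right-hand side differs from $a_h$ by less than one. By integrality,
\begin{equation}\label{eq:event}
G_h\le a_h\text{ for all }h\in F,\text{ with at least $l$ equalities.}
\end{equation}
Let $Z_h$ be $1$, $2$ or $0$ according to whether $G_h<a_h$, $G_h=a_h$ or $G_h>a_h$. Since $\Pr[G_h=a_h]\le\Pr[G_h>a_h]$, we have $\mathbb E[Z_h]\le1$. The event \eqref{eq:event} implies $\prod_hZ_h\ge2^l$. By independence and Markov's inequality it has probability at most $2^{-l}$.

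A bad vector therefore exists with probability at most $\frac1{16}+(2n+1)^M2^{-l}$. As $R\ge\frac14$, there is an absolute constant $C_0\ge1$ with
\[
M\log(2n+1)+4\le C_0R^2\log^4n=C_0\kappa_1^2\,l .
\]
For $\kappa_1:=C_0^{-1/2}$ the probability is at most $\frac18$.
\end{proof}

\end{document}
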